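\documentclass{eptcs}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\Fw}{\mathsf{Fw}}
\newcommand{\Bk}{\mathsf{Bk}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\val}{\mathit{val}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\erase}{\mathit{erase}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Valid}{\mathit{Valid}}

\title{Finite Convergent Presentations with Forbidden Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Convergent Presentations with Forbidden Patterns}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
Forbidden patterns restrict a rewrite system so that it may terminate and still compute its results. We determine what can be achieved when rules and patterns are synthesized together. For string rewriting, a monoid has a finite convergent presentation with forbidden patterns if and only if it is finitely presented and has a regular cross-section. Patterns that inspect a bounded neighbourhood of the redex suffice, over any finite generating set that contains the identity. Hence Squier's homological obstruction disappears, and every automatic group has such a presentation. For ground term rewriting, with non-linear patterns and with projections and copies of function symbols added to the signature, a finite set of equations has such a presentation if and only if its ground word problem is decidable.
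\end{abstract}

\section{Introduction and Overview}

Gramlich and Schernhammer introduced \emph{forbidden patterns} as a finite, syntactic way of excluding the reduction steps that cause non-termination \cite{wrs09}. In \cite{iws10} they gave a termination method for the restricted relation and used it to synthesize patterns. Their criteria for keeping the intended results are sufficient ones. This leaves a basic question: which problems can be solved at all by finitely many rules and patterns, with termination on every input and unique results?

For unrestricted string rewriting this question has a long history. Jantzen asked whether every finitely presented monoid with decidable word problem has a finite convergent presentation (cf.\ \cite{gm}). Kapur and Narendran showed that the choice of generators matters \cite{kn}. Squier then showed that for some monoids no choice works, because a finite convergent presentation forces the homological finiteness condition left-$\mathrm{FP}_3$ \cite{squier}. Further necessary conditions followed \cite{sok,gm}. The most elementary one is a \emph{regular cross-section}, that is, a regular language with exactly one word for each element.

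We prove that with forbidden patterns this elementary condition is the only one. A finitely presented monoid has a finite convergent presentation with forbidden patterns exactly if it has a regular cross-section (Theorem~\ref{thm_main}). Only ``here''-patterns are needed, whose effect is local. Every rule is an equation of the monoid, and the only letter that has to be added to a given generating set is one for the identity.

Two difficulties arise. First, the path from a word to its normal form may lead through much longer and much shorter words, and patterns give little control over auxiliary storage. In Section~\ref{sec_walk} we show that the normal form can nevertheless be reached with memory linear in the length of the \emph{current} word. This uses a minimum spanning forest of the derivation graph and Reingold's theorem on undirected connectivity. Second, termination must hold for all words and all orders of reduction, including words that look like several corrupted computations. Section~\ref{sec_cells} gives a system that recovers from all of them, and Section~\ref{sec_main} expresses it by forbidden patterns.

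In Section~\ref{sec_terms} we turn to ground terms. There, non-linear patterns remove the regularity condition as well, provided that projections and copies of function symbols may be added (Theorem~\ref{thm_terms}). Both constructions synthesize new rules along with the patterns. They are effective, but we make no claim of efficiency.

\section{Preliminaries}

We use the standard notions of rewriting \cite{bn}. Following \cite{wrs09,iws10}, a \emph{forbidden pattern} $\langle t,p,\lambda\rangle$ consists of a term $t$, a position $p$ of $t$ and a flag $\lambda\in\{h,b,a\}$. If $s|_o$ is an instance of $t$, the pattern forbids in $s$ the position $o.p$ (flag $h$), all positions strictly below it (flag $b$), or all positions strictly above it (flag $a$). For a rewrite system $\mathcal R$ and a set $\Pi$ of patterns, $\to_\Pi$ is rewriting at \emph{allowed} positions, those that no pattern forbids. Note that a pattern forbids a position, and so cannot choose between two rules that apply there.

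A word $a_1\cdots a_n$ is read as the term $a_1(\cdots a_n(x))$. Left-hand sides are non-empty. An $h$-pattern on words is written $(\alpha\mid\beta)$. It forbids the position at which $\beta$ begins in every factor $\alpha\beta$.

\begin{definition}[convergent presentation with forbidden patterns]
A \emph{finite convergent FP-presentation} of a monoid $M$ consists of a finite alphabet $B$, a surjective homomorphism $\pi\colon B^*\to M$, and finite sets $\mathcal R$ of rules and $\Pi$ of forbidden patterns over $B$, such that
\begin{itemize}
\item $\pi(l)=\pi(r)$ for every rule $l\to r$,
\item $\to_\Pi$ terminates on $B^*$, and
\item $\pi$ maps the set of $\Pi$-normal forms bijectively onto $M$.
\end{itemize}
\end{definition}

Then $\to_\Pi$ is confluent, and two words are equal in $M$ exactly if they have the same $\Pi$-normal form. For $\Pi=\emptyset$ this is the usual notion.

The existence of a regular cross-section does not depend on the finite generating set, since one can substitute words for letters. Moreover, finitely many words of a regular cross-section can always be exchanged for equivalent ones.

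\begin{example}\label{ex_squier}
Squier's monoid $S_k$ is given by the convergent infinite system
\[
at^nb\to\epsilon,\qquad x_ia\to atx_i,\qquad x_it\to tx_i,\qquad x_ib\to bx_i,\qquad x_iy_i\to\epsilon
\]
with $n\ge0$ and $1\le i\le k$. Its irreducible words form a regular cross-section. The monoid is finitely presented, but for $k\geq2$ it is not of type left-$\mathrm{FP}_3$. So it has no ordinary finite convergent presentation over any alphabet \cite{squier}.
\end{example}

\section{Reaching Normal Forms in Linear Space}\label{sec_walk}

Until Theorem~\ref{thm_main} we fix a finitely presented monoid $M$, a finite generating set $A\subseteq M\setminus\{1\}$ and a regular cross-section $L\subseteq A^*$. We may assume that $L$ contains all words of length at most one. We also fix finitely many defining relations over $A$, with sides of length at most $\delta$.

Let $\Gamma$ be the undirected graph on $A^*$ in which two distinct words are adjacent if they differ by one application of a defining relation. Every vertex has finite degree, and every component contains exactly one word of $L$.

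\begin{definition}[spanning forest]
Order words first by length and then lexicographically. Order the edges of $\Gamma$ first by their larger and then by their smaller endpoint. The graph $T$ on $A^*$ consists of those edges whose endpoints are not connected by a path of smaller edges.
\end{definition}

This is Kruskal's construction \cite{kruskal}. The largest edge of a cycle is not in $T$, so $T$ is a forest. By induction along the edge order, the endpoints of every edge of $\Gamma$ are connected in $T$. Hence each component of $\Gamma$ is spanned by one tree of $T$, and we take its word in $L$ as the \emph{root}.

A finite tree can be searched by always leaving a vertex through the edge that cyclically follows the edge of arrival (cf.\ \cite{sipser,lmt}). In an infinite tree this tour may never return.

\begin{example}
For the relation $aa=a$, the non-empty words form a ray with root $a$. A tour that moves from $a^2$ to $a^3$ continues to $a^4,a^5,\ldots$ and never reaches the root.
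\end{example}

The remedy is that a tour which strays far enough meets long words. These provide enough space to compute the way back.

\begin{definition}[informed words]
A word $u\notin L$ is \emph{informed} if no word on the $T$-path from $u$ to its root is longer than $u$. For $u\notin L$ and any word $v$, let $\nxt(u,v)$ be
\begin{itemize}
\item the parent of $u$, if $u$ is informed;
\item otherwise the $T$-neighbour of $u$ that follows $v$ in the cyclic order of these neighbours, or the least one if $v$ is not among them.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem_walk}
For arbitrary words $u_{-1},u_0$, the walk $u_{i+1}=\nxt(u_i,u_{i-1})$ reaches a word of $L$.
\end{lemma}
\begin{proof}
Write $u'\prec u$ if $u'$ is a child of $u$ and $u$ is neither a root nor informed. On an infinite simple path starting at a root the lengths are unbounded. So infinitely many of its words are longer than all earlier ones, and these words are informed. Hence $\prec$ is well-founded.

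We show by induction on $\prec$ that whenever the walk is at a word $u\notin L$, it eventually moves from $u$ to its parent. This is immediate if $u$ is informed. Otherwise, each time the walk moves from $u$ to a child, it returns from that child by the induction hypothesis, and then takes the next neighbour of $u$. There are finitely many neighbours, and the parent is one of them. The lemma follows by induction on the distance from $u_0$ to its root.
\end{proof}

\begin{lemma}\label{lem_space}
The word $\nxt(u,v)$ is computable in deterministic space $O(|u|+|v|)$.
\end{lemma}
\begin{proof}
Reingold proved that it is decidable in deterministic logarithmic space whether two vertices of a finite undirected graph are connected \cite{reingold}. Consider a graph on the words of length at most $m$ whose adjacency is decidable in space $O(m)$. It has $2^{O(m)}$ vertices. So connectivity in it is decidable in space $O(m)$, by recomputing entries of the adjacency matrix on demand.

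Apply this to the graph of the edges smaller than a given edge. It follows that adjacency in $T$ between words of length at most $m$ is decidable in space $O(m)$. In particular we can enumerate the $T$-neighbours of $u$, which have length at most $|u|+\delta$.

Now apply the same fact to the restriction $T'$ of $T$ to words of length at most $|u|$. The word $u$ is informed exactly if it is connected in $T'$ to a word of $L$, and we can try these words in turn. In that case the parent of $u$ is the neighbour that remains connected to this word when $u$ is removed from $T'$.
\end{proof}

\section{A Self-Correcting Rewrite System}\label{sec_cells}

By Lemma~\ref{lem_space}, the walk needs only a bounded amount of information between any two letters. We first turn it into a process that terminates from arbitrary memory contents. Then we implement this process by local rules.

Let $P$ be the finite set of pairs $(l,r)$ of words that are equal in $M$ and satisfy $2\le|l|\le\delta+2$ and $|r|\le\delta+2$. If $u,v$ are adjacent in $\Gamma$ and $|u|\ge2$, then
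\[
u=\alpha l\beta,\qquad v=\alpha r\beta,\qquad (l,r)\in P,\qquad\text{and}\quad |r|\ge2\ \text{ or }\ \alpha\beta=\epsilon. \tag{$*$}
\]
Indeed, extend the defining relation by two letters of its context if there are two, and otherwise take $(l,r)=(u,v)$.

We use a finite alphabet $X$. It consists of a \emph{blank} $\Box$, a \emph{command} $!\rho$ and a \emph{receipt} $?\rho$ for each $\rho\in P$, and the work symbols introduced below. An \emph{annotated word} has the form
\[
a_0\,x_1\,a_1\cdots x_n\,a_n\qquad(n\ge1,\ a_i\in A,\ x_i\in X).
\]
It has the \emph{underlying word} $u=a_0\cdots a_n$ and the \emph{tape} $x_1\cdots x_n$, which fills the \emph{gaps} of $u$. It is \emph{accepted} if $u\in L$ and the tape is blank. A command $x_i={!}(l,r)$ is \emph{valid} if $a_0\cdots a_i$ ends with $l$ and, in case $|r|\le1$, equals $l$.

An \emph{input tape} is blank except for at most one receipt. It determines a word $v$ as follows. If it has a receipt $?(l,r)$ in the first gap of an occurrence of $r$, then $v$ results from $u$ by replacing that occurrence with $l$. Otherwise $v=u$. An \emph{output tape} is blank except for at most one command.

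By Lemma~\ref{lem_space} and tape compression, there is a deterministic linear bounded automaton with the following behaviour. It works in the $n$ gaps and can read the adjacent letters. Started on an input tape, it halts with an output tape on a designated track. This output is blank if $u\in L$. Otherwise it has a valid command describing the step from $u$ to $\nxt(u,v)$ as in $(*)$.

A \emph{work symbol} consists of a tape symbol of the automaton, possibly a state, and a digit in base $K$. A \emph{work tape} is a sequence of work symbols with exactly one state. It represents a configuration and an $n$-digit counter. We choose $K$ such that $K^n$ exceeds the number of configurations for all $n\ge1$. So the counter does not overflow in a run from an input tape.

The \emph{update} of an annotated word changes only its tape:
\begin{itemize}
\item An input tape becomes the initial configuration, with counter zero.
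\item A non-halting work tape whose counter is not maximal becomes the next configuration, with the counter increased by one.
\item A halting work tape whose designated track is an output tape becomes that output tape.
\item Every other tape becomes blank.
\end{itemize}

\begin{definition}[tape process]
The \emph{tape process} stops at accepted words and at underlying words of length at most one. Otherwise it makes one of two moves.
\begin{itemize}
\item[(A)] If there is a command, take the leftmost one, say $!\rho$ with $\rho=(l,r)$. If it is invalid, replace it by $\Box$. If it is valid, replace the occurrence of $l$, including its gaps, by $r$. The first gap of $r$, if any, receives $?\rho$, and its other gaps receive $\Box$. If $r=\epsilon$, the tape symbol following $l$, if any, is dropped.
\item[(B)] If there is no command, perform the update.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem_process}
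The tape process terminates from every annotated word.
\end{lemma}
\begin{proof}
Move (A) decreases the number of commands, so an infinite run contains an update. An update yields a work tape or an output tape. Because of the counter, a work tape leads to an output tape. An output tape leads to an input tape in at most one move. From there on, the underlying words follow the walk of Lemma~\ref{lem_walk}, since each receipt records the preceding word. So a word of $L$ is reached. Either it has length at most one, or its tape subsequently becomes blank. In both cases the process stops.
\end{proof}

For each $y\in X$, the annotated words with one marked gap in which the update writes $y$ form a regular language. The accepted words form a regular language too, and so do the annotated words whose last gap holds a valid command. Recognizing all these languages by one finite monoid $N$, we obtain a homomorphism $\eta\colon(A\cup X)^*\to N$, a map $\varphi\colon N\times X\times N\to X$ and sets $\Acc,\Valid\subseteq N$ such that, for every annotated word $w$,
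\begin{itemize}
\item the update writes $\varphi(\eta(a_0x_1\cdots a_{i-1}),\,x_i,\,\eta(a_ix_{i+1}\cdots a_n))$ into gap $i$,
\item $w$ is accepted iff $\eta(w)\in\Acc$, and
\item the last gap of $w$ holds a valid command iff $\eta(w)\in\Valid$.
\end{itemize}
An update can therefore be computed by one pass to the right and one pass to the left, as in \cite{em}. To carry out these passes we fill the gaps with \emph{cells} of three kinds:
\[
\text{idle cells }\Id(x),\qquad\text{forward cells }\Fw(p,x),\qquad\text{backward cells }\Bk(p,x,s).
\]
Here $x\in X$, $p\in N$ and $s\in N\cup\{\bot\}$. The new zero element $\bot$ marks a backward pass that changes nothing. The value of an idle or backward cell followed by the letter $b$ is
\[
\val(\Id(x),b)=\val(\Bk(p,x,\bot),b)=x,\qquad
\val(\Bk(p,x,s),b)=\varphi(p,x,\eta(b)s)\quad(s\in N).
\]
In a factor $\Fw(p,x)\,b\,\Fw(p',y)$ the two cells are \emph{linked} if $x$ is not a command and $p'=p\,\eta(xb)$.

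\begin{definition}[cell system]\label{def_cells}
A \emph{cell word} is $\epsilon$ or a word $a_0\gamma_1a_1\cdots\gamma_na_n$ with $n\geq0$ and cells $\gamma_i$. The \emph{cell system} has the following rules, where $a,b,c\in A$.
\begin{enumerate}
\item[(1)] $a\,\gamma\,b\to a\,\Fw(\eta(a),\val(\gamma,b))\,b$, if $\gamma$ is idle or backward. This rule applies only at the left end.
\item[(2)] $a\,\Fw(p,x)\,b\,\gamma\,c\to a\,\Fw(p,x)\,b\,\Fw(p\,\eta(xb),y)\,c$, if $x$ is not a command and $\gamma$ is $\Id(y)$ or $\Fw(p',y)$ with $p'\ne p\,\eta(xb)$.
\item[(3)] $a\,\Fw(p,x)\,b\,\gamma\,c\to a\,\Bk(p,x,\eta(yc)s)\,b\,\Id(\val(\gamma,c))\,c$, if $x$ is not a command and $\gamma=\Bk(p',y,s)$.
\item[(4)] $a\,\Fw(p,x)\,b\to a\,\Bk(1,\Box,\bot)\,b$, if $x$ is a command and $p\,\eta(xb)\notin\Valid$.
\item[(5)] For $\rho=(l,r)\in P$, a left-hand side consists of the letters of $l$ separated by successively linked forward cells. It ends in $\Fw(p,x)\,b$ with $x={!}\rho$ and $p\,\eta(xb)\in\Valid$. The right-hand side consists of the letters of $r$, with $\Bk(1,?\rho,\bot)$ in the first gap and $\Id(\Box)$ in the others. If $|r|\le1$, the rule is called \emph{short}, its right-hand side is just $r$, and it applies only at the left end. If $r=\epsilon$, the following cell, if any, is dropped.
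\item[(6)] $a\,\Fw(p,x)\,b\to a\,\Bk(p,x,1)\,b$. This rule applies at the left end if $p\ne\eta(a)$. It applies at the right end if $x$ is not a command and $p\,\eta(xb)\notin\Acc$.
\end{enumerate}
\end{definition}

A \emph{chain} is a possibly empty initial sequence $\gamma_1,\ldots,\gamma_i$ of successively linked forward cells, the first of which has the form $\Fw(\eta(a_0),x_1)$. Its $j$-th cell is $\Fw(\eta(a_0x_1\cdots a_{j-1}),x_j)$. So the tests in rules (4)--(6) have their intended meaning on a chain.

\begin{lemma}\label{lem_nf}
Deleting the cells maps the irreducible cell words bijectively onto $L$.
\end{lemma}
\begin{proof}
Words without cells are irreducible and lie in $L$. Consider an irreducible word with $n\ge1$. By rules (1) and (6), its first cell forms a chain. Suppose that $\gamma_1,\ldots,\gamma_i$ is a chain. Then $\gamma_i$ holds no command, since otherwise (4) or (5) would apply. If $i<n$, rules (2) and (3) force $\gamma_{i+1}$ to be linked to $\gamma_i$. So all cells form a chain, and by (6) the corresponding annotated word is accepted. The underlying word thus lies in $L$ and determines all cells. Conversely, no rule applies to the chain of an accepted word.
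\end{proof}

A cell word may contain many passes at once. We show next that they die out unless rule (1) starts new ones.

Consider a sequence of cells with the letters between them. A forward cell is \emph{closed} if it holds no command and the next cell is backward or linked to it. All other forward cells are \emph{open}. Give rank $0$ to backward cells, rank $1$ to forward cells that come first or are linked to their predecessor, and rank $2$ to all other cells. The \emph{weight} of the sequence is
\[
(\text{number of open cells},\ \text{number of cells},\ \text{sequence of ranks from left to right}).
\]
Weights, and rank sequences of equal length, are compared lexicographically. This order is well-founded.

\begin{lemma}\label{lem_weight}
The weight of a sequence decreases if a non-empty initial segment is deleted, or if one of the rules (2)--(6) is applied within it.
\end{lemma}
\begin{proof}
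Whether a cell is open does not depend on anything to its left. This settles deletions, and with them the short rules.

Rule (2) closes its first cell and opens at most its second. It lowers the rank of the second cell from $2$ to $1$ and keeps all earlier ranks. Rules (3), (4) and (6) open no cell, and the leftmost cell they change drops to rank $0$. These four rules keep the number of cells.

A rule (5) that is not short removes a cell with a command, which is open. It creates no forward cell. It does not open the preceding cell either, because that cell is now followed by a backward cell.
\end{proof}

\begin{lemma}\label{lem_term}
The cell system terminates.
\end{lemma}
\begin{proof}
Call an initial sequence of cells \emph{orderly} if it consists of a chain, then at most one backward cell, and then idle cells, where the backward cell is absent if the chain ends in a command. The \emph{front} of a cell word is its longest orderly initial sequence. The remaining cells form the \emph{tail}. There are three kinds of steps.
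\begin{itemize}
\item All cells of the redex lie in the front. Inspection of the rules shows that the rewritten front is orderly. So the new tail is a final segment of the old one.
\item All cells of the redex lie in the tail. The rule is not (1), since an idle or backward first cell belongs to the front. The front stays orderly, so the new tail is a final segment of the rewritten tail.
\item The redex has cells in both parts. Then the front is a chain without a command. By maximality, the next cell is a forward cell that is not linked to it. So the rule is (2), and afterwards that cell belongs to the front.
\end{itemize}
By Lemma~\ref{lem_weight}, the weight of the tail never increases. It decreases in the last two cases, and in the first case if the tail becomes shorter.

Assume an infinite reduction. From some point on, the tail is constant and all steps take place in the front. By Lemma~\ref{lem_weight}, applied to the whole word, rule (1) is used infinitely often. Directly after such a step the front is a chain of length one followed by idle cells, and we read it as an annotated word. The subsequent steps are forced. Rule (2) extends the chain up to the first command or to the end of the front.

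If there is a command, then (4) or (5) applies according to its validity. The backward cell, if one is created, is carried to the left end by (3) without changing any tape symbol. So after the next use of (1) the front has made move (A).

If there is no command, the only possible further step in the front is (6). Then the tail is empty and the word is not accepted. Rule (3) computes the images under $\eta$ of the suffixes, and after the next use of (1) the word has made move (B).

Thus the fronts form an infinite run of the tape process, contradicting Lemma~\ref{lem_process}.
\end{proof}

\section{Synthesis of Forbidden Patterns for Monoids}\label{sec_main}

It remains to express the cell system with one additional letter $e$ for the identity. The point that needs care is rule (6). Forbidding its position in the interior of a word would also block rules (2)--(5). We therefore realize it at another position, by deleting one $e$.

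\begin{definition}[synthesized rules and patterns]\label{def_synth}
Number the cells $0,\ldots,J$ so that $\Fw(p,x)$ always directly follows $\Bk(p,x,1)$. Encode cell number $j$ by $e^j$. The system $\mathcal R$ over $B=A\cup\{e\}$ consists of $e\to\epsilon$ and the encodings of rules (1)--(5). The set $\Pi$ consists of the following $h$-patterns.
\begin{itemize}
\item[(P1)] $(y\mid l)$, for every $y\in B$ and every encoded left-hand side $l$ of rule (1) or of a short rule.
\item[(P2)] $(\alpha\,a\,e^i\mid e^{j-i}\,b\,\beta)$, for all $a,b\in A$ and $0\le i<j\le J$. Here $\alpha$ ranges over $B$ if cell $j$ is $\Fw(p,x)$ with $p\ne\eta(a)$, and $\alpha=\epsilon$ otherwise. Likewise, $\beta$ ranges over $B$ if cell $j$ is $\Fw(p,x)$ with $x$ not a command and $p\,\eta(xb)\notin\Acc$, and $\beta=\epsilon$ otherwise.
\end{itemize}
\end{definition}

A word over $B$ is \emph{trimmed} if it neither begins nor ends with $e$ and has no factor $e^{J+1}$. The trimmed words are exactly the encodings of cell words. We \emph{decode} an arbitrary word by first deleting its leading and trailing letters $e$ and shortening all longer blocks of $e$ to length $J$.

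\begin{lemma}\label{lem_sim}
Every $\Pi$-step either shortens the word and preserves its decoding, or induces a step of the cell system on the decoding. The $\Pi$-normal forms are exactly the encodings of the irreducible cell words.
\end{lemma}
\begin{proof}
A letter $e$ in a leading, trailing or overlong block is never forbidden, and deleting it preserves the decoding. Any other $e$ lies in a factor $ae^jb$ with $a,b\in A$ and $j\le J$. By (P2) it is allowed exactly if this factor is at an end of the word and satisfies the corresponding condition of rule (6). By the numbering, deleting it performs that rule.

All other left-hand sides begin and end with letters of $A$, so their occurrences match whole cells. By (P1), rule (1) and the short rules apply only at the left end. If a short rule has $r=\epsilon$, the next block becomes a leading block, and the decoding drops it. This proves the first claim.

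For the second claim it remains to check that (P1) blocks no other rule. It suffices that no left-hand side occurring in (P1) is prefix-comparable with the left-hand side of an unrestricted rule among (2)--(5). For rule (1) this holds because its first cell is not forward. The left-hand side of a short rule is linked up to its first command, ends there, and passes the test for $\Valid$. In (2) and (3), the first cell holds no command and is not linked to the second. In (4) the test for $\Valid$ fails. Finally, two comparable left-hand sides of type (5) end in the same command, so both rules are short or neither is.
\end{proof}

\begin{theorem}\label{thm_main}
For a monoid $M$ the following are equivalent.
\begin{enumerate}
\item $M$ has a finite convergent FP-presentation.
\item $M$ is finitely presented and has a regular cross-section.
\item $M$ is finitely generated, and over every finite generating set $B\subseteq M$ containing the identity it has a finite convergent FP-presentation with $h$-patterns only.
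\end{enumerate}
\end{theorem}
\begin{proof}
$1\Rightarrow2$: Words that are equal in $M$ rewrite to the same word, so the rules form a finite presentation of $M$. Being a redex position and being a forbidden position are first-order properties of a position in a word, for each of the three flags. Hence the $\Pi$-normal forms are a regular cross-section.

$2\Rightarrow3$: Apply Definition~\ref{def_synth} with $A=B\setminus\{1\}$ and $e=1$. Every rule either preserves the letters from $A$ or applies a pair from $P$, so it holds in $M$. Termination follows from Lemmas~\ref{lem_term} and~\ref{lem_sim}. By Lemmas~\ref{lem_nf} and~\ref{lem_sim}, deleting $e$ maps the $\Pi$-normal forms bijectively onto $L$.

$3\Rightarrow1$ is trivial.
\end{proof}

The rules and patterns can be computed from a finite presentation and an automaton for $L$. In particular $P$ can be computed, since equality in $M$ is decided by searching $\Gamma$ for the representatives in $L$.

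\begin{corollary}\leavevmode
\begin{enumerate}
\item A finite convergent FP-presentation, even with $h$-patterns only, does not imply left-$\mathrm{FP}_3$.
\item Every automatic group has a finite convergent FP-presentation with $h$-patterns only.
\item The class of groups with a finite convergent FP-presentation is closed under commensurability and under extensions.
\item Some finitely presented group with decidable word problem has no finite convergent FP-presentation.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim use Example~\ref{ex_squier}. Automatic groups are finitely presented and have regular cross-sections \cite{epstein}. Commensurability and extensions preserve finite presentability, and they preserve regular cross-sections by \cite{gilman}. Bodart found a finitely presented group with decidable word problem and without a regular cross-section \cite{bodart}.
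\end{proof}

For ordinary rewriting, the second statement was posed as Problem~91 in the RTA list \cite{rta}.

Whether an $h$-pattern forbids a position can be read off a bounded window around it. By listing the allowed windows, the system of Definition~\ref{def_synth} becomes an ordinary finite system that is convergent on words enclosed in two end markers. So Squier's obstruction already vanishes when rules can recognize the ends of the word.

\section{Synthesis of Forbidden Patterns for Ground Terms}\label{sec_terms}

On terms, patterns can be non-linear, and the normal forms need no longer be regular. A normal form can then carry a record of the computation that recognized it, and the patterns can verify this record.

Let $\mathcal F$ be a finite signature with a constant. An \emph{annotation extension} $\mathcal G$ of $\mathcal F$ adds finitely many symbols $g$. Each has a defining equation $g(\vec x)=x_1$ (a projection) or $g(\vec x)=f(\vec x)$ with $f\in\mathcal F$ (a copy). The map $\erase$ unfolds these definitions.

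Let $E$ be a finite set of pairs of $\mathcal F$-terms, used as rules without any variable condition. A \emph{strategy} for $E$ is a computable map $S$ on ground $\mathcal F$-terms such that $S(t)=t$ or $t\to_E S(t)$. It is \emph{terminating} if its iteration reaches a fixed point from every ground term.

\begin{theorem}\label{thm_terms}
For every terminating strategy $S$ for $E$ there are an annotation extension $\mathcal G$, a finite TRS $\mathcal R$ and a finite set $\Pi$ of $h$- and $b$-patterns over $\mathcal G$ such that
\begin{enumerate}
\item every rule erases to a pair of $E$ or to a pair of equal terms,
\item $\to_\Pi$ terminates on all ground $\mathcal G$-terms, and
\item $\erase$ maps the ground $\Pi$-normal forms bijectively onto the fixed points of $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textsc{Signature.} We add binary projections $\f{run},\f{seal},\f{log},\f{pair}$ and unary projections $\f{done},\f{try},\f s,\f o$. For every $f\in\mathcal F$ and every argument index $i$ we add a copy $f_i$. The terms $\f s^j(\f o(\f{pair}(x_1,\f{pair}(x_2,\ldots))))$ give an unlimited supply of pairwise non-unifiable \emph{record} constructors. We name some of them $\mathit{in}$, $\mathit{stop}$, $\mathit{do}$, $\mathit{chk}$, $\mathit{put}$ and $\mathit{down}_i$.

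\textsc{The machine.} Let $E'$ consist of $E$ and the defining equations. An $E'$-step at position $i_1.\cdots.i_k$ with contractum $t$ is described by the term $\mathit{down}_{i_1}(\cdots\mathit{down}_{i_k}(\mathit{put}(t)))$. For a ground $\mathcal G$-term $u$, put $\Phi(u)=\mathit{stop}(u)$ if $u$ is a fixed point of $S$. Otherwise put $\Phi(u)=\mathit{do}(m)$, where $m$ describes the unfolding of the leftmost outermost new symbol of $u$ or, if there is none, a step from $u$ to $S(u)$.

The map $\Phi$ is computable. So there is a finite TRS $\mathcal Q$ that takes $\mathit{in}(u)$ to $\Phi(u)$ by root steps, and whose left-hand sides are pairwise non-unifiable records other than $\mathit{stop}$ and $\mathit{do}$. Indeed, records provide finite control and stacks. The system writes $u$ in prefix notation using a stack, simulates a Turing machine on two stacks, and assembles the output term on a stack. Each step is selected by the control state and the tops of the stacks.

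Put $\mathit{base}(x)=\f{log}(\mathit{in}(x),\f o(x))$. A \emph{link} is a term $\f{log}(r,\f{log}(l,y))$ with $l\to r\in\mathcal Q$ and $y$ fresh. A \emph{history} of $u$ is $\mathit{base}(u)$, or an instance of a link whose second argument is a history of $u$. The histories of $u$ are thus the initial parts of the unique run from $\mathit{in}(u)$.

\textsc{Rules.} Write $[x\mid m]$ for $\f{run}(x,\f{try}(m))$, and $I(x)$ for $[x\mid\mathit{chk}(\mathit{base}(x),\mathit{base}(x))]$. In (a) and (b), $l\to r$ ranges over $\mathcal Q$ and $H=\f{log}(r,\f{log}(l,y))$ is its link. In (f), $(l,r)$ ranges over $E'$.
\begin{align*}
[x\mid\mathit{chk}(z,H)]&\to[x\mid\mathit{chk}(z,\f{log}(l,y))]\tag{a}\\
[x\mid\mathit{chk}(\f{log}(l,y),\mathit{base}(x))]&\to[x\mid\mathit{chk}(H,H)]\tag{b}\\
[x\mid\mathit{chk}(\f{log}(\mathit{stop}(x),y),\mathit{base}(x))]&\to\f{seal}(x,\f{log}(\mathit{stop}(x),y))\tag{c}\\
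[x\mid\mathit{chk}(\f{log}(\mathit{do}(m),y),\mathit{base}(x))]&\to[x\mid m]\tag{d}\\
[f(\vec x)\mid\mathit{down}_i(m)]&\to f_i(x_1,\ldots,[x_i\mid m],\ldots,x_n)\tag{e}\\
[l\mid\mathit{put}(r)]&\to\f{done}(r)\tag{f}
\end{align*}
The remaining rules abandon a computation, return to the root, and restart.
\begin{itemize}
\item[(g)] Each of $\f{try}(x)$, $\f{log}(x,y)$, $\f{seal}(x,y)$ and $\f{run}(x,g(\vec y))$ with $g\ne\f{try}$ rewrites to $\f{done}(x)$.
\item[(h)] With the displayed argument in place $i$, we have $f_i(\ldots,\f{done}(y),\ldots)\to\f{done}(f(\ldots,y,\ldots))$. If $g$ is not $\f{done}$, $\f{run}$ or a copy, we also have $f_i(\ldots,g(\vec y),\ldots)\to\f{done}(f(\ldots,g(\vec y),\ldots))$.
\item[(i)] $\f{done}(x)\to I(x)$, and $g(\vec x)\to I(g(\vec x))$ for $g\in\mathcal F\cup\{\f{pair},\f s,\f o\}$.
\end{itemize}
Claim 1 holds by inspection.

\textsc{Patterns.} The root of a ground term is \emph{exposed}. An argument of an exposed subterm is exposed exactly in the following cases:
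\begin{itemize}
\item it is the $i$-th argument of some $f_i$, and its root is $\f{run}$ or a copy;
\item it is the second argument of a $\f{run}$-term to which none of (a)--(f) applies, and its root is $\f{try}$;
\item it is the second argument of $\f{seal}$ or $\f{log}$, and its root is $\f{log}$.
\end{itemize}
We forbid all positions that are not exposed. This takes the patterns $\langle l,\epsilon,b\rangle$ for the left-hand sides $l$ of (a)--(f), and one $h$- and one $b$-pattern for each unlisted combination of symbol, argument index and argument root. We add
\[
\langle\f{seal}(x,\f{log}(\mathit{stop}(x),y)),\epsilon,h\rangle,\qquad
\langle\f{seal}(z,H),2,h\rangle,\qquad\langle\f{log}(z,H),2,h\rangle,
\]
where $H$ is a link or $\mathit{base}(x)$, and $z$ is fresh.

\textsc{Normal forms.} An exposed $\f{run}$-term is an allowed redex or has an allowed $\f{try}$-redex. An exposed path of copies ends in such a term or in a redex of (h). Every other ground term is a redex of (g) or (i). So a ground normal form must be $\f{seal}(u,H)$, where $H$ has the form $\f{log}(\mathit{stop}(u),t)$. Such a term is irreducible exactly if each exposed $\f{log}$-term is an instance of a link or of $\mathit{base}(x)$, that is, if $H$ is a history of some $u'$. In that case $\Phi(u')=\mathit{stop}(u)$. Hence $u'=u$ is a fixed point, and $H$ is its complete history. This proves claim 3.

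\textsc{Termination.} Consider an exposed term $[u\mid\mathit{chk}(H,H)]$. Rule (a) checks $H$ link by link. If $H$ is not a history of $u$, the check gets stuck, and (g) yields $\f{done}(u)$. Otherwise (a) and (b) extend $H$ to the complete history. Then either (c) applies, or (d), (e), (f) and (h) carry out the step $u\to_{E'}u'$ described by $\Phi(u)$ and yield $\f{done}(u')$.

It follows, by induction on the size of $m$, that every exposed term $[u\mid m]$ acquires the root $\f{done}$ or $\f{seal}$ after finitely many steps. Rule (b) leads to the case just treated. Rules (c) and (f) finish at once, and (g) finishes if none of (a)--(f) applies. Rules (a), (d) and (e) decrease $m$, and after (e) the induction hypothesis and (h) apply.

The same conclusion holds for the other $\f{run}$-terms by (g), and then for terms rooted by a copy by (h). Below a root $\f{seal}$ or $\f{log}$, each step decreases the number of exposed symbols $\f{log}$. Below the remaining root symbols nothing is exposed. By (g) and (i), every infinite reduction therefore reaches a term $I(u)$. From there it unfolds the new symbols of $u$ one at a time and then follows $S$. It ends in the normal form of a fixed point, a contradiction. This proves claim 2.
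\end{proof}

\begin{corollary}\label{cor_terms}
Let $\mathcal F$ be a finite signature with a constant.
\begin{enumerate}
\item A finite set of equations over $\mathcal F$ has a decidable ground word problem if and only if it has a finite ground convergent presentation with forbidden patterns over an annotation extension. This means that the rules erase to consequences of the equations, $\to_\Pi$ is ground terminating, and $\erase$ induces a bijection from the ground normal forms to the classes of ground terms.
\item Let $E$ be a finite TRS over $\mathcal F$, and let $D$ be a decidable set of ground terms such that every ground term has a reduct in $D$. Then the conclusions of Theorem~\ref{thm_terms} hold with $D$ as the set of fixed points.
\end{enumerate}
\end{corollary}
\begin{proof}
For the second claim, let the cost of a ground reduction be the sum of the sizes of its terms. There are finitely many reductions of each cost. Let $S$ fix the terms in $D$. On any other term, let it perform the first step of a cheapest reduction into $D$, chosen in a fixed effective way. Then $S$ is computable, and it terminates because the least cost decreases.

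For the first claim, apply the same argument to the equations in both directions. Take for $D$ the set of terms that come first in their class, in a fixed effective enumeration of the ground terms. Conversely, a presentation decides the ground word problem by comparison of normal forms.
\end{proof}

\begin{example}
Read a finite monoid presentation of Bodart's group as equations between monadic terms, and add a constant. Corollary~\ref{cor_terms} provides a ground convergent presentation. No such presentation has only left-linear rules and linear patterns. Otherwise its ground normal forms would be a regular tree language. Their image under the linear homomorphism $\erase$ would be regular as well \cite{tata}, and so would be a regular cross-section of the group.
\end{example}

\section{Conclusion and Related Work}

We have characterized what finitely many rules and forbidden patterns can present. For strings these are the finitely presented monoids with a regular cross-section. For ground terms over annotation extensions they are the finitely axiomatized initial algebras with decidable word problem. The procedure of \cite{iws10} keeps the given rules and searches for patterns only. Our results do not decide when that narrower search can succeed.

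Several other extensions of rewriting avoid the limits of finite convergent systems. Bauer solves decidable word problems by rewriting in phases, passing the normal forms of one system to the next \cite{bauer} (cf.\ Problem~31 in \cite{rta}). A change of phase depends on the whole word, whereas Theorem~\ref{thm_main} uses a single, locally defined relation. Dei\ss\ gave finite canonical conditional presentations for known counterexamples \cite{deiss}. Otto, Katsura and Kobayashi related cross-sections to infinite convergent systems \cite{okk}. Autostackable groups are defined by regular convergent prefix-rewriting systems and include the automatic groups \cite{bhh}. Those systems are infinite in general, and they inspect the entire prefix before a redex.

Bergstra and Tucker gave finite complete rewrite systems for computable data types, using hidden functions \cite{bt}. In Theorem~\ref{thm_terms} the new symbols are only projections and copies, so each step erases to at most one step of the given equations.

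Besides the tools cited in the proofs, we have used several known ideas. The connection between reversible derivations and undirected reachability is that of symmetric computation \cite{lp}. The recovery of the cell system from arbitrary states follows the idea of Dijkstra's self-stabilization \cite{dijkstra}. Machines that halt from all configurations go back to Davis \cite{davis}. Checking computations by equality tests is familiar from tree automata with constraints \cite{tata}.

Two questions seem natural. One is whether, for groups, the letter for the identity can be omitted in Theorem~\ref{thm_main}. The other is which monoids remain if only the patterns of the outermost strategy are admitted.

\end{document}
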